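# Labels Can Disentangle Concepts: Polynomial-Time Mitigation of Reasoning Shortcuts under Unknown Polynomial Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-Symbolic (NeSy) predictors can fit their labels using the wrong concepts. The most reliable remedies for these *reasoning shortcuts* are dense concept annotations and architectures that are told which part of the input carries which concept. We show that neither is needed in a nonlinear family of entangled problems. Each of $k$ categorical concepts is the argmax of a block of latent scores. The latent log-density is an unknown polynomial, and the input is the image of the latents under an unknown polynomial map with a polynomial inverse. Suppose that the degrees and the number of values per concept are constant, that coefficients and tails are polynomially bounded, and that the jump of the label across each concept boundary has a non-negligible moment of constant order. We prove that all concept boundaries can then be recovered from labels alone, in time polynomial in the dimension, in $k$ and in the inverse error. For monotone knowledge, the last condition only asks that each boundary has non-negligible influence on the label. If no joint ordering of the scores of two concepts is rare, $O(\log k)$ annotated examples then suffice to name all concepts, and this order is optimal.

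## 1 Introduction

A NeSy predictor extracts discrete concepts from an input and infers a label from them using prior knowledge [1]. Its explanations, and its behavior under new rules, are only as good as those concepts. Marconato et al. [2] showed that label likelihood does not control concept quality. They counted the unintended optima, called *reasoning shortcuts* (RSs), and analyzed several mitigation strategies. They concluded that a general recipe is missing, and suggested that learning with knowledge might become a route to identifiable representations.

The hard case is the *entangled* one. When two digits arrive as two images, one can process them separately, and learning guarantees are available [3, 4]. A driving scene comes with no such split. Recovering one without supervision is impossible in general [5], and mitigation at low annotation cost is still listed as an open problem [6].

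We give an efficient solution for a model in which both the nonlinear mixing and the latent distribution are unknown. It rests on a fact that likelihood training does not use: *a label that depends on discrete concepts is invariant under many continuous motions of the input.* These motions satisfy linear equations whose coefficients can be estimated from labeled data. They slide along each concept boundary and never cross it, even where the label hides that boundary. The boundaries can therefore be read off from the motions.

The difficulty is to do this with moments whose order does not grow with $k$. The concept boundaries together form a hypersurface of degree at least $k$, and there are exponentially many concept combinations, almost none of which are observed. We use differential operators of constant order to isolate one boundary at a time.

**Contributions.** Under assumptions **A1**–**A3** below, with constant degrees and constantly many values per concept, we:

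1. Show that moments of constant order force any approximate invariance of the label to respect every concept boundary that is *visible* at constant order (Lemma 2).
2. Recover all such boundaries in polynomial time, without access to the mixing, the latent density or the knowledge (Theorem 3).
3. Deduce that, when all boundaries are visible and pairs of concepts are well covered, $O(\log k)$ annotated examples yield the intended concepts (Corollary 4).
4. Show that $\Omega(\log k)$ annotations can be necessary, and that for statistical query algorithms the exponent must grow with the order of visibility (Proposition 5).

## 2 Entangled Neuro-Symbolic Prediction

**Notation.** For a polynomial $Q$, or a polynomial vector field $V$, we write $\|\cdot\|$ for the Euclidean norm of the coefficients. A vector field acts on functions by $VQ=V\cdot\nabla Q$. The Dirac mass at zero is $\delta_0$.

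**NeSy predictors.** An input $X\in\mathbb R^d$ has ground-truth concepts $G=(G_1,\dots,G_k)$, with $G_i\in\{0,\dots,m_i-1\}$ and $2\le m_i\le m$. The knowledge maps concepts to a label through a function $\beta$. A concept extractor is an RS if it is optimal for label prediction but differs from $G$ [2]. For instance, parity of three bits admits $4^4\cdot4^4$ optimal deterministic concept maps when the extractor is entangled.

**Example 1.** Let $\texttt{pedestrian}=\mathbb 1\{x_1>0\}$ and $\texttt{red}=\mathbb 1\{x_2>x_1^2\}$, and let the label $\texttt{stop}$ be their disjunction. Reporting a red light whenever the vehicle must stop is an RS. Now consider the vector fields
$$V_1=(x_1,\;2x_1^2),\qquad V_2=(0,\;x_2-x_1^2).$$
Their flows preserve the label. They are linearly dependent exactly on the line $x_1=0$ and on the parabola $x_2=x_1^2$. This includes the parts of both curves that lie inside the $\texttt{stop}$ region.

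## 3 Concepts as Cells of a Latent Space

**The data generating process.** Fix an integer $t\ge2$ and a bound $\kappa\ge1$. A latent vector $Z\in\mathbb R^d$ generates the data as follows.

- **A1 (latents).** $Z$ has density $p\propto e^{-U}$, where $U$ is a polynomial of degree at most $t$ with coefficients in $[-\kappa,\kappa]$. Moreover, $\mathbb E\,e^{|Z|/\kappa}\le2$.
- **A2 (mixing).** $X=\Phi(Z)$ for a bijection $\Phi$ of $\mathbb R^d$. Both $\Phi$ and $\Psi=\Phi^{-1}$ are polynomial maps of degree at most $t$ with coefficients in $[-\kappa,\kappa]$.
- **A3 (concepts and label).** Concept $i$ owns a block of coordinates $z_{i,1},\dots,z_{i,m_i-1}$, and the blocks are disjoint. Setting $z_{i,0}=0$, we have $G_i=\arg\max_a Z_{i,a}$. The label satisfies $|Y|\le1$ and $\mathbb E[Y\mid Z]=\beta(G)$, for an arbitrary function $\beta$.

The remaining coordinates are style. We write $f(z)=\mathbb E[Y\mid Z=z]$. For structured labels, $Y$ can be any bounded statistic of the label.

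**A1** allows multimodal latents, correlated concepts, and style that is correlated with content. We call a map satisfying **A2** a *polynomial flow*. Examples are compositions of a constant number of invertible affine maps and additive coupling layers [7] with polynomial couplings of constant degree. **A3** allows noisy labels, and $k$ may be as large as $d$.

Unlabeled data cannot identify the concepts in this model. If $Z$ is standard Gaussian, rotating it changes the concepts and preserves the law of $X$, as in [5].

**What can the label see?** A *wall* is a triple $w=(i,a,b)$ with $0\le b<a<m_i$. Put
$$\ell_w(z)=z_{i,a}-z_{i,b},\qquad P_w=\ell_w\circ\Psi .$$
The signs of the polynomials $P_w(X)$ determine $G$. Their zero sets are curved and may involve every input coordinate.

The *coordinates adapted to $w$* are $(\zeta,u)$, where $\zeta=\ell_w(z)$ and $u$ lists all coordinates of $z$ other than $z_{i,a}$. Away from the other walls, the *jump* of the label is
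$$J_w(u)=f(0^+,u)-f(0^-,u).$$
It vanishes unless $a$ and $b$ are the two top-scoring values. There it equals the change in $\beta$ when $G_i$ switches from $b$ to $a$.

**Definition 1.** A wall $w$ is *$(r,\tau)$-visible* if some monomial $u^\gamma$ of degree less than $r$ satisfies
$$\Big|\int J_w(u)\,u^\gamma\,p(0,u)\,du\Big|\ \ge\ \tau .$$

## 4 Recovering Concepts from Labels

We first relate visibility to the knowledge. Proofs are collected in Appendix A.

**Lemma 1.** *Assume **A1** and **A3**, and suppose that switching $G_i$ from $b$ to $a$ changes $\beta$ for some values of the other concepts. Then:*

*(i) The wall $w=(i,a,b)$ is $(r,\tau)$-visible for some $r$ and some $\tau>0$.*

*(ii) If the change never takes both signs, as with monotone knowledge, then $w$ is $(1,\tau)$-visible, where $\tau=\int|J_w(u)|\,p(0,u)\,du$ is its influence.*

From now on $t,m,r$ are constants, $0<\tau\le1$, and $\Lambda=2d\kappa/\tau$. A *bounded* degree or order is one that is at most a function of $(t,m,r)$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for some $C=C(t,m,r)$.

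**Invariance as a linear condition.** Let $S$ be the gradient of the log-density of $X$. It is a polynomial field, because $\Phi$ has constant Jacobian determinant. For a polynomial field $V$ of degree at most $n=m^2t+t^2$, define
$$L(V)=\Big(\mathbb E\big[\,Y\,\big(\operatorname{div}(x^\alpha V)+x^\alpha\,V\cdot S\big)(X)\big]\Big)_{|\alpha|\le D}. \tag{1}$$
Up to sign, these are the moments of the derivative of the label along $V$. A priori, the contributions of different walls to these few moments could cancel. The next lemma rules this out.

**Lemma 2.** *There is $D=D(t,m,r)$ such that, under **A1**–**A3**, the following hold for every field $V$ of degree at most $n$.*

*(i) If $P_w$ divides $VP_w$ for every wall $w$, then $L(V)=0$.*

*(ii) If $w$ is $(r,\tau)$-visible, then $VP_w=A\,P_w+E$, where $A$ and $E$ are polynomials of bounded degree with $\|A\|\lesssim\|V\|$ and $\|E\|\lesssim\|L(V)\|$.*

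Note that $D$ depends on neither $k$ nor $\beta$. Also, the conclusion of (ii) concerns the whole wall, although the label may jump on only a small part of it.

**The algorithm.** For a target error $\varepsilon$ and a large constant $C_0=C_0(t,m,r)$, set
$$\xi_0=\varepsilon^2\Lambda^{-C_0},\qquad \xi_s=\xi_{s-1}^{\,3t^7},\qquad \theta=\xi_{t+1}.$$

1. **Estimate $L$.** Estimate $S$ by score matching [8]. Substitute it and the empirical moments in (1), obtaining $\widehat L$ with $\|\widehat L-L\|_{\rm op}\le\theta^2$.
2. **Find the invariances.** Let $\mathcal V$ be the span of the right singular vectors $V_1,\dots,V_q$ of $\widehat L$ with singular value at most $\theta$, including the kernel.
3. **Walk through the data.** Join $M=\Lambda^{O(1)}$ fresh inputs by a polygonal path. Place $\lceil1/\theta\rceil$ equally spaced points on each segment.
4. **Solve for a boundary.** At each such point $x$, form the linear map
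$$\mathcal J_x(Q)=\big((V_{a_1}\cdots V_{a_j}Q)(x)\big)_{0\le j\le t^2,\ a_1,\dots,a_j\le q}.$$
Find the least $s\le t$, if there is one, for which some $Q$ of degree at most $s$ has $\|Q\|=1$ and $\|\mathcal J_xQ\|\le\xi_s$. Record one such $Q$.
5. **Merge.** Return a maximal set of recorded polynomials that are more than $\xi_0$ apart, up to sign.

Step 4 works because a point on one wall can be moved along that wall by the fields in $\mathcal V$, but not off it. So the kernel of $\mathcal J_x$ consists, approximately, of the multiples of that wall's polynomial.

**Theorem 3.** *Fix $t,m,r$ and assume **A1**–**A3**. Given $\kappa$, $\tau$, $\varepsilon\in(0,1)$ and independent samples of $(X,Y)$, the algorithm uses $(2d\kappa/\tau\varepsilon)^{C(t,m,r)}$ samples and operations. With probability at least $0.9$, its output has the following properties.*

*(i) For every $(r,\tau)$-visible wall $w$, it contains a polynomial $Q$ which, after a possible change of sign, satisfies*
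$$\big\|Q-P_w/\|P_w\|\big\|\le\varepsilon,\qquad \Pr\big[\operatorname{sign}Q(X)\ne\operatorname{sign}P_w(X)\big]\le\varepsilon .$$

*(ii) If every wall is $(r,\tau)$-visible, it consists of exactly one such polynomial per wall.*

We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive. The algorithm is not given $k$, $U$, $\Phi$ or $\beta$. In particular, it is unaffected by errors in the supplied knowledge.

## 5 Analysis of the Mitigation Strategy

### 5.1 From boundaries to names

Theorem 3 finds the distinctions that the concepts make, but does not say which is which. Let $\pi_0$ be the least probability of a joint ordering of the scores of two concepts, or of the only concept if $k=1$. For binary concepts, this is the least probability of a pair of truth values. For standard Gaussian $Z$, it is at least a positive constant depending on $m$.

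**Corollary 4.** *Assume **A1**–**A3** with fixed $t,m,r$, and suppose that every wall is $(r,\tau)$-visible.*

*(i) If the concepts are binary, labels alone recover $G$ up to a permutation and negation $\sigma$ of its entries, with error $\varepsilon$, in polynomial time and with probability at least $0.9$. If moreover $Y=\beta(G)$, then $\sigma(G)$ predicts the label without error exactly when $\beta\circ\sigma=\beta$. No learner can exclude these symmetries from labeled data.*

*(ii) For general concepts, suppose that we are also given $\pi_0$ and*
$$N=\big\lceil\pi_0^{-1}\ln(100\,k^2m^4)\big\rceil$$
*independent annotated examples $(X,G)$. Then in time polynomial in $d\kappa/(\tau\varepsilon\pi_0)$, with probability at least $0.8$, we obtain an extractor $\widehat G$ with $\Pr[\widehat G(X)\ne G]\le\varepsilon$.*

The number of annotations does not depend on $d$, $t$ or $\varepsilon$ except through $\pi_0$. The extractor in (ii) can be reused with *any* new knowledge $\beta'$ on the same input distribution, since $\Pr[\beta'(\widehat G)\ne\beta'(G)]\le\varepsilon$. This is the kind of reuse that RSs break [2]. In (i), we do not claim that a naming consistent with $\beta$ can be found efficiently without annotations.

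### 5.2 Limits

A statistical query algorithm accesses the data only through expectations of $[-1,1]$-valued functions of $(X,Y)$, each answered up to an additive tolerance.

**Proposition 5.** *The following hold already for binary concepts, standard Gaussian $Z$ and orthogonal $\Phi$.*

*(i) There are tasks with monotone knowledge, $\tau=\Omega(1/k)$ and $\pi_0\ge1/4$ on which every learner needs $\log_2k-3$ annotated examples to reach concept error $1/10$ with probability $1/2$, however many labels it sees.*

*(ii) For fixed $r$ and large $d$, there are tasks with all walls $(r,(2/\pi)^{r/2})$-visible on which every statistical query algorithm that achieves Theorem 3(ii), with $\varepsilon=1/10$ and probability $1/2$, needs $2^{\Omega(\sqrt d)}$ queries or tolerance below $\sqrt2\,d^{-r/8}$.*

## 6 Case Studies

We apply the results to the three kinds of knowledge studied in [2]. Throughout, $Z$ is Gaussian with identity covariance and $\Phi$ is any polynomial flow.

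**Q1: Addition does not need segmented digits.** Let $Z$ be centered and $Y=\sum_iG_i/(km)$. Where $a$ and $b$ are the top two values, the jump is $(a-b)/(km)$. By Lemma 1, all walls are $(1,\Omega_m(1/k))$-visible. So all $k$ digits are recovered in polynomial time from their sum and $O_m(\log k)$ annotations, although only polynomially many digit combinations are observed.

**Q2: Disjunctive rules do not force concepts to merge.** Let $\texttt{stop}$ be the disjunction of $k\ge2$ hazards, with the means of $Z$ chosen so that each has probability $1/k$. A hazard is decisive when the others are absent, which has probability at least $1/e$. Its score has density $\Omega(1/k)$ at zero. Hence $\tau=\Omega(1/k)$, and the single bit $\texttt{stop}$ separates all hazards.

**Q3: Parity leaves only its symmetries.** For centered $Z$ and the $\pm1$-valued parity of three bits, all walls are $(3,(2/\pi)^{3/2})$-visible. Corollary 4(i) reduces the $4^4\cdot4^4$ optimal concept maps to the $24$ symmetries of parity.

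## 7 Related Work

**Reasoning shortcuts.** RSs are surveyed in [6]. The learnability results of [3, 4] concern risk minimization over extractors applied to separately given instances. Other work treats learned inference layers [9], the complexity of detecting RSs [10], and their relation to symmetries of the knowledge [11]. To our knowledge, Theorem 3 is the first guarantee for recovering nonlinearly entangled concepts from a single label in time polynomial in their number.

**Disentanglement.** Identifiability has been obtained from auxiliary variables [12], from interventions with polynomial decoders [13], and from many tasks [14, 15]. Closest in spirit, Barin-Pacela et al. [16] identify quantized factors from axis-aligned discontinuities of the latent density. They allow general diffeomorphisms, and their result concerns identifiability rather than running time. In our model the density is smooth and only the label jumps.

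**Learning hidden layers.** Goel and Panigrahy [17] recover a linear first layer in polynomial time under Gaussian inputs, assuming thresholds of order $\sqrt{\log d}$ and conditions on the upper layers. General multi-index algorithms are exponential in the number of hidden directions [18]. Recent work learns intersections of quadratic threshold functions under Gaussian inputs [19]. Those quadrics need not be coordinates of a flow, so that setting and ours are incomparable.

**Techniques.** Lasserre and Putinar [20] recover an algebraic boundary from moments using Stokes' formula. Their moment order grows with the degree of the whole boundary, which here grows with $k$. Exposing hidden coordinates through a Lie algebra of symmetries is an idea of Kayal [21], and computing symmetries as a null space is also established [22]. Fields tangent to a hypersurface are Saito's logarithmic vector fields [23]. Score functions were used to access derivatives of a label in [24]. The proof of Proposition 5(ii) is the standard correlation argument [25].

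## 8 Conclusion

Under an unknown polynomial flow, a single label determines all visible concept boundaries, and they can be computed in polynomial time. When all are visible, only their names remain ambiguous, and a few annotations settle those.

The result has three main limitations. The exponent $C(t,m,r)$ is very large, so the algorithm establishes tractability and is not a practical method. Visibility requires borderline inputs to occur, which excludes concepts separated by a margin. Finally, the mixing and the log-density must be polynomial, and we leave general smooth decoders open.

**Broader impact.** This work is theoretical. Its assumptions would have to be checked before relying on it in a safety-critical system.

## References

[1] R. Manhaeve et al. DeepProbLog: Neural probabilistic logic programming. NeurIPS, 2018.

[2] E. Marconato, S. Teso, A. Vergari, A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. NeurIPS, 2023.

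[3] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. NeurIPS, 2023.

[4] H.-Y. He, M. Li. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797.

[5] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.

[6] E. Marconato et al. Symbol grounding in neuro-symbolic AI: A gentle introduction to reasoning shortcuts. arXiv:2510.14538.

[7] L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.

[8] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[9] S. Bortolotti et al. Shortcuts and identifiability in concept-based models from a neuro-symbolic lens. 2025.

[10] A. Takemura, K. Inoue, M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377.

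[11] X. Xu. Reasoning shortcuts and value symmetries. arXiv:2608.10420.

[12] I. Khemakhem et al. Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS, 2020.

[13] K. Ahuja et al. Interventional causal representation learning. ICML, 2023.

[14] S. Lachapelle et al. Synergies between disentanglement and sparsity. ICML, 2023.

[15] J. Gutheil, S. Hitzginger, R. Legenstein. Winner-take-all bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472.

[16] V. Barin-Pacela et al. On the identifiability of quantized factors. CLeaR, 2024.

[17] S. Goel, R. Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231.

[18] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

[19] I. Diakonikolas, D. Kane, M. Ma, L. Ren, T. Tran. Beyond multi-index models: Learning intersections of degree-2 PTFs. arXiv:2611.05114.

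[20] J. B. Lasserre, M. Putinar. Algebraic-exponential data recovery from moments. Discrete Comput. Geom., 2015.

[21] N. Kayal. Affine projections of polynomials. STOC, 2012.

[22] S. Otto, N. Zolman, J. N. Kutz, S. Brunton. A unified framework to enforce, discover, and promote symmetry in machine learning. 2023.

[23] K. Saito. Theory of logarithmic differential forms and logarithmic vector fields. J. Fac. Sci. Univ. Tokyo, 1980.

[24] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. 2015.

[25] B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. ALT, 2009.

[26] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[27] I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. Funct. Anal. Appl., 1972.

[28] M. Kashiwara. B-functions and holonomic systems. Invent. Math., 1976.

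[29] B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. J. Number Theory, 1990.

## A Proofs

### A.1 Preliminaries

We use three published facts.

- **F1** [26, Theorem 2.3.3]. If a distribution $T$ has order at most $j$ and is supported in the zero set of a smooth function $\Theta$, then $\Theta^{j+1}T=0$.
- **F2** [27, 28]. For every nonzero real polynomial $R$ there are a differential operator $B(s)$, with coefficients polynomial in the variables and in $s$, and a nonzero polynomial $b(s)$ whose roots are all negative, such that $B(s)R^{s+1}=b(s)R^s$ wherever $R>0$.
- **F3** [29]. Polynomials of degree at most $j$ satisfy $\|A\|\,\|B\|\le C_j\|AB\|$, in any number of variables. This is Bombieri's inequality applied to their homogenizations.

For polynomials of bounded degree, differentiation, multiplication by a polynomial of norm $\lesssim1$, evaluation at a point of norm $\lesssim1$, and composition with $\Phi$ or $\Psi$ all have operator norm $\lesssim1$. Hence $\|Q\|\lesssim\|Q\circ\Phi\|\lesssim\|Q\|$, and similarly for vector fields. In particular, $1\lesssim\|P_w\|\lesssim1$.

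The polynomials $\det D\Phi$ and $(\det D\Psi)\circ\Phi$ have product one, so both are constant.

Call a random vector *regular* if its log-density is a polynomial of bounded degree, the gradient of that polynomial has norm $\lesssim1$, and its moments of bounded order are $\lesssim1$. By **A1**, $Z$ is regular. Regularity is preserved by $\Phi$, by $\Psi$, and by maps $x\mapsto ax+b$ with $\frac12\le a\le1$ and $|b|\lesssim1$. It is also preserved by the linear changes that make one or two of the forms $\ell_w$ into coordinates.

**Lemma 6.** *Let $W$ be regular with density $g$, and let $Q$ have bounded degree.*

*(a) $\|Q\|^2\lesssim\mathbb E\,Q(W)^2$.*

*(b) For every $a$, we have $\int|Qg|(a,u)\,du\lesssim\|Q\|$. The density of $W_1$ has Lipschitz constant $\lesssim1$, and the density of $(W_1,W_2)$ is $\lesssim1$.*

*Proof.* For bounded $|\alpha|$, the ratio $\partial^\alpha g/g$ is a polynomial of bounded degree and norm $\lesssim1$.

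(a) Integration by parts and Cauchy–Schwarz give $|\mathbb E\,\partial^\alpha Q|\lesssim(\mathbb EQ^2)^{1/2}$. Moreover, $\mathbb E\,\partial^\alpha Q$ equals $\alpha!\,Q_\alpha$ plus a combination of coefficients of higher degree, with weights $\lesssim1$. Induct downward on $|\alpha|$. There are boundedly many levels.

(b) An integrable smooth function on a line is bounded by the integral of the absolute value of its derivative. So the three quantities are at most $\int|\partial_1(Qg)|$, $\int|\partial_1^2g|$ and $\int|\partial_1\partial_2g|$, respectively. ∎

**Lemma 7.** *Let $\Theta(v)$ be a nonzero real polynomial and $N$ a positive even integer. There is a differential operator $B$ in $v$ with polynomial coefficients such that $B(\Theta^NF)=F$, as distributions, for every locally bounded $F$ that is locally constant on $\{\Theta\ne0\}$. The same holds if $F$ depends measurably on further variables.*

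*Proof.* Apply **F2** to $R=\Theta^2$. For large $\operatorname{Re}s$, the function $FR^{s+1}$ has as many continuous derivatives as needed, and they vanish on $\{\Theta=0\}$. Thus
$$B(s)(FR^{s+1})=b(s)\,FR^s .$$
As distributions, both sides are holomorphic on $\operatorname{Re}s>0$ and continuous as $s\downarrow0$. So the identity holds for every real $s\ge0$, where $b(s)\neq0$. Compose the operators $B(s)/b(s)$ for $s=N/2-1,\dots,0$. Further variables are handled by Fubini's theorem. ∎

### A.2 Proof of Lemma 1: Visibility

Every assignment to the other concepts occurs on a nonempty open subset of the wall on which $a$ and $b$ are the top two values. Since $p>0$, the signed measure $J_w(u)\,p(0,u)\,du$ is nonzero. Point (ii) follows by taking $\gamma=0$.

For (i), the argument of Lemma 6(b) and **A1** give
$$\int e^{|u|/2\kappa}\,p(0,u)\,du\le\int e^{|u|/2\kappa}\,|\partial_\zeta p|<\infty .$$
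A signed measure with an exponential moment is determined by its moments. Hence one of them is nonzero. ∎

### A.3 Proof of Lemma 2: Invariances Respect Every Visible Wall

**Proof plan.** We work in latent coordinates, where $Vf$ is a sum of measures carried by the walls. We build operators that delete the other walls and extract one coefficient of $V\ell_w$ on $w$. Their adjoints turn the monomial in Definition 1 into a test function for (1).

In latent coordinates, $V$ has degree at most $\bar n=(n+t)t$. For a polynomial $\varphi$, put
$$\langle Vf,\varphi p\rangle=-\int f\operatorname{div}(\varphi pV)\,dz .$$
By a change of variables, the entries of $L(V)$ are the numbers $-\langle Vf,\Phi^\alpha p\rangle$. Expanding $\varphi\circ\Psi$ in monomials gives
$$|\langle Vf,\varphi p\rangle|\lesssim\|\varphi\|\,\|L(V)\|\qquad\text{whenever } t\deg\varphi\le D. \tag{2}$$

The distributional identities below may be tested against $\varphi p$, although it is not compactly supported. Indeed, all its derivatives are integrable, and it is integrable on each wall by Lemma 6(b). One can therefore insert a cutoff and use dominated convergence.

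**Point (i).** The function $f$ is constant on the polyhedral cells cut out by the walls, and $V$ is tangent to every wall. The divergence theorem on each cell gives $Vf=0$, so $L(V)=0$.

**Point (ii).** Use the coordinates $(\zeta,u)$ adapted to $w=(i,a,b)$, and set
$$\psi(u)=(V\zeta)(0,u)=\sum_{|\alpha|\le\bar n}\psi_\alpha u^\alpha,\qquad \mu=J_w(u)\,\delta_0(\zeta).$$

*(1) Deleting the other walls.* Fix $\alpha$ with $|\alpha|\le\bar n$. Call a block *active* if it is block $i$ or contains a variable of $u^\alpha$. There are at most $\bar n+1$ active blocks. Let $\Theta_\alpha$ be the product of the forms $\ell_{w'}$, over all walls $w'\ne w$ of active blocks. With $c=(-1)^{\bar n+1}(\bar n+1)!$, we claim that
$$\partial_u^\alpha\,\zeta^{\bar n+1}\partial_\zeta^{\bar n+1}(Vf)=c\,(\partial^\alpha\psi)\,\mu\qquad\text{on }\{\Theta_\alpha\ne0\}. \tag{3}$$

Near a point of this set with $\zeta\neq0$, the function $f$ does not depend on $\zeta$. Then $Vf$ is a polynomial in $\zeta$ of degree at most $\bar n$, whose coefficients are distributions in $u$. Both sides of (3) vanish.

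Near a point with $\zeta=0$, we have $f=F(u)+J_w(u)\mathbb 1\{\zeta>0\}$, where $F$ and $J_w$ do not depend on the variables of active blocks or on style. Writing $V^j$ for the $u$-components of $V$,
$$Vf=\psi\,\mu+\sum_jV^j(\zeta,u)\,\big(\partial_jF+\mathbb 1\{\zeta>0\}\,\partial_jJ_w\big).$$
The operator $\zeta^{\bar n+1}\partial_\zeta^{\bar n+1}$ annihilates $\zeta^e$ and $\zeta^e\mathbb 1\{\zeta>0\}$ for $0\le e\le\bar n$, and it multiplies $\delta_0$ by $c$. Only $c\psi\mu$ remains. Since $J_w$ is locally independent of the variables in $u^\alpha$, we obtain (3).

The difference of the two sides of (3) is a distribution on $\mathbb R^d$ of order at most $2\bar n+2$. By **F1**, the identity holds everywhere after multiplication by $\Theta_\alpha^N$, where $N=2\bar n+4$.

*(2) Extracting a coefficient.* The restriction $\Theta_\alpha(0,u)$ is a product of nonzero polynomials, one for each active block. In the variables of such a block, $J_w$ is locally constant off the zero set of the corresponding factor. Applying Lemma 7 block by block gives an operator $B_\alpha$ in $u$ with
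$$B_\alpha(\Theta_\alpha^N\mu)=\mu .$$
Up to renaming variables, the factors come from a finite list that depends only on $m$. So the order, degree and coefficients of $B_\alpha$ are bounded.

Let $T_\alpha=c^{-1}B_\alpha\,\Theta_\alpha^N\,\partial_u^\alpha\,\zeta^{\bar n+1}\partial_\zeta^{\bar n+1}$. Expanding $\partial^\alpha\psi$, we get
$$T_\alpha(Vf)=\alpha!\,\psi_\alpha\mu+\sum_{\alpha'>\alpha}\frac{\alpha'!}{(\alpha'-\alpha)!}\,B_\alpha\big(\Theta_\alpha^N\,u^{\alpha'-\alpha}\,\psi_{\alpha'}\mu\big),$$
where the order is componentwise and $|\alpha'|\le\bar n$. By downward induction on $|\alpha|$, define the operators
$$O_\alpha=\frac1{\alpha!}\Big(T_\alpha-\sum_{\alpha'>\alpha}\frac{\alpha'!}{(\alpha'-\alpha)!}\,B_\alpha\,\Theta_\alpha^N\,u^{\alpha'-\alpha}\,O_{\alpha'}\Big).$$
They satisfy
$$O_\alpha(Vf)=\psi_\alpha\,\mu . \tag{4}$$
The recursion has depth at most $\bar n+1$. Hence $O_\alpha$ has bounded order, and its coefficients are polynomials of bounded degree and norm $\lesssim1$.

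*(3) Using visibility.* Test (4) against $u^\gamma p$, with $\gamma$ from Definition 1. Since $\log p$ is a polynomial, the adjoint satisfies $O_\alpha^*(u^\gamma p)=\varphi_\alpha p$ for a polynomial $\varphi_\alpha$ of bounded degree and norm $\lesssim1$. Choose $D$ to be $t$ times this degree bound. By (2),
$$\tau\,|\psi_\alpha|\le|\langle Vf,\varphi_\alpha p\rangle|\lesssim\|L(V)\| .$$
Finally, $V\zeta=\zeta\bar A+\psi$ for a polynomial $\bar A$ with $\|\bar A\|\lesssim\|V\|$. Composing with $\Psi$ gives the claim. ∎

### A.4 Proof of Theorem 3: Recovering the Walls

**Proof plan.** We show that (1) $\mathcal V$ nearly contains all tangent fields and is nearly tangent to the visible walls, (2) the path meets the walls one at a time, and (3) one point near a visible wall determines its polynomial. Step (4) combines these facts.

No constant hidden in $\lesssim$ depends on $C_0$. We choose $C_0$ last, so that $\xi_0$ is smaller than every fixed inverse power of $\Lambda$ that occurs.

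**(1) The space $\mathcal V$.** Each component $S_j$ has degree less than $t^2$ and satisfies
$$\mathbb E[X^\alpha S_j(X)]=-\mathbb E[(\partial_jx^\alpha)(X)],\qquad|\alpha|<t^2 .$$
This is a linear system for its coefficients. By Lemma 6(a), the matrix of the system has least eigenvalue $\gtrsim1$.

The system and (1) involve $\lesssim1$ moments of the form $\mathbb EX^\alpha$ or $\mathbb E[YX^\alpha]$, and the corresponding variances are $\lesssim1$. By Chebyshev's inequality, $\Lambda^{O(1)}\theta^{-4}$ samples give $\|\widehat L-L\|_{\rm op}\le\theta^2$ with probability at least $0.97$.

On this event, every unit $V\in\mathcal V$ has $\|L(V)\|\le2\theta$. Conversely, every $V\in\ker L$ has $\|\widehat LV\|\le\theta^2\|V\|$, so it is within $\theta\|V\|$ of $\mathcal V$.

Let $w$ be visible. By Lemma 2(ii), $V_aP_w=A_aP_w+E_a$ with $\|A_a\|\lesssim1$ and $\|E_a\|\lesssim\theta$. By the product rule, every $V_{a_1}\cdots V_{a_j}P_w$ with $j\le t^2$ has a decomposition of the same form. There are $\lesssim1$ such products, so
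$$\|\mathcal J_xP_w\|\lesssim|P_w(x)|+\theta\qquad\text{for }|x|\lesssim1. \tag{5}$$

**(2) The path.** We show that, for suitable $M\lesssim1$ and $\rho\in(0,1]$ with $\rho\gtrsim1$, the following hold together with probability at least $0.97$.

- (a) Every point of the path has norm $\lesssim1$.
- (b) Each visible $P_w$ vanishes somewhere on the path.
- (c) At each point of the path, at most one wall has $|P_w|<\rho$.

For (b), use $|J_w|\le2$, Cauchy–Schwarz and Lemma 6(b):
$$\tau^2\le4\int p(0,u)\,du\int u^{2\gamma}p(0,u)\,du\lesssim\int p(0,u)\,du .$$
So the density of $\ell_w(Z)$ at zero is $\gtrsim1$. Its Lipschitz constant is $\lesssim1$, so both signs of $P_w(X)$ have probability $\gtrsim1$. We choose $M$ so that, with probability $0.99$, both signs occur among the vertices for every visible wall. Markov's inequality then gives (a) with probability $0.99$.

For (c), fix a segment and a convex combination $x$ of its endpoints with fixed weights. Condition on the endpoint of smaller weight, and suppose it obeys the bound in (a). Then $x$ is regular, and so is $\Psi(x)$. The forms of two distinct walls are linearly independent, so Lemma 6(b) gives
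$$\Pr\big[\,|P_w(x)|\le2\rho,\ |P_{w'}(x)|\le2\rho\,\big]\lesssim\rho^2 .$$
On event (a), each $P_w$ has Lipschitz constant $\lesssim1$ as a function of the weight. It therefore suffices to take a union bound over all pairs of walls and a net of $\lesssim1/\rho$ points. The failure probability is $\lesssim\rho$, which is at most $0.01$ for some $\rho\gtrsim1$.

**(3) One point determines a wall.** Assume the events of (1) and (2).

*Claim. Suppose that step 4 records $Q$ at $x$, and that the wall $w$ minimizing $|P_w(x)|$ is visible. Then $Q$ is within $\lesssim\xi_0^2$ of one of $\pm P_w/\|P_w\|$.*

Let $s$ be the degree selected by the algorithm. Since $\|\mathcal J_x1\|=1>\xi_0$, we have $s\ge1$. Write $P=P_w$, $\xi=\xi_{s-1}$ and $\bar Q=Q\circ\Phi$, and note that $\deg\bar Q\le t^2$. Let $z_0=\Psi(x)=(\zeta_0,u_0)$ in the coordinates adapted to $w$.

*$Q$ is nearly a multiple of $P$.* For each coordinate derivative $\partial_j$ in this system, let $\omega_j$ be the product of the forms $\ell_{w'}$ with $\partial_j\ell_{w'}\neq0$. These forms belong to one block, so there are at most $m^2$ of them. The field $\omega_j\partial_j$ is tangent to every wall. In input coordinates it has degree at most $n$ and norm $\lesssim1$. By Lemma 2(i) and step (1), it is within $\lesssim\theta$ of $\mathcal V$.

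Replace each such field by its projection on $\mathcal V$ and expand in $V_1,\dots,V_q$. This shows that, for $e\le t^2$,
$$\big|(\omega_{j_1}\partial_{j_1})\cdots(\omega_{j_e}\partial_{j_e})\,\bar Q(z_0)\big|\lesssim\|\mathcal J_xQ\|+\theta\lesssim\xi_s . \tag{6}$$
The operator in (6) equals $\omega_{j_1}\cdots\omega_{j_e}\,\partial_{j_1}\cdots\partial_{j_e}$ plus terms of lower order. These terms involve only the same derivatives, and their coefficients at $z_0$ are $\lesssim1$.

For a $u$-direction, $\ell_w$ is not a factor of $\omega_j$, so $|\omega_j(z_0)|\ge\rho^{m^2}\gtrsim1$ by (c). By induction on the order, all $u$-derivatives of $\bar Q$ at $z_0$ are $\lesssim\xi_s$. Taylor's formula gives
$$\|\bar Q(\zeta_0,\cdot)\|\lesssim\xi_s .$$

Now let $h=\min(1,|\zeta_0|)$ and suppose $h>0$. Every direction, including $\zeta$, has $|\omega_j(z_0)|\gtrsim h$. The same induction bounds every derivative of order $e\le t^2$ by $\lesssim\xi_sh^{-e(e+1)/2}\le\xi_sh^{-t^4}$. Since $\|\bar Q\|\gtrsim1$, we get $h^{t^4}\lesssim\xi_s$. Hence, whether or not $h=0$,
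$$|P(x)|=|\zeta_0|\lesssim\xi_s^{1/t^4}=\xi^{3t^3}. \tag{7}$$
It follows that $\|\bar Q(0,\cdot)\|\lesssim\xi^{3t^3}$. Dividing $\bar Q$ by $\zeta$ with remainder and composing with $\Psi$, we obtain
$$Q=PR+E,\qquad\deg R,\ \deg E\le t^3,\qquad\|E\|\lesssim\xi^{3t^3}. \tag{8}$$

*The quotient is nearly constant.* Split $P=P_{<s}+P_{\ge s}$ by degree. Minimality of $s$ gives $\|\mathcal J_xP_{<s}\|\ge\xi\|P_{<s}\|$. By (5) and (7), $\|\mathcal J_xP\|\lesssim\xi^3$. Therefore
$$\xi\|P\|\le\|\mathcal J_xP_{<s}\|+\|P_{\ge s}\|\lesssim\xi^3+\|P_{\ge s}\| .$$
Since $\|P\|\gtrsim1$ and $\xi\le\xi_0$, this yields $\|P_{\ge s}\|\gtrsim\xi$.

Put $\lambda=\xi^{-3}$, and write $A_\lambda$ for the polynomial $A(\lambda\,\cdot)$. By **F3** and (8),
$$\lambda^s\|P_{\ge s}\|\cdot\lambda\|R-R(0)\|\le\|P_\lambda\|\,\|R_\lambda\|\lesssim\|Q_\lambda\|+\|E_\lambda\|\lesssim\lambda^s+\lambda^{t^3}\xi^{3t^3}\le2\lambda^s .$$
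Thus $\|R-R(0)\|\lesssim1/(\lambda\xi)=\xi^2$, and so $\|Q-R(0)P\|\lesssim\xi_0^2$. As $\|Q\|=1$, the claim follows.

**(4) Conclusion.** Let $w$ be visible. By (a) and (b), some grid point $x$ has $|P_w(x)|\lesssim\theta$. By (c), $w$ is the minimizing wall there. By (5), $\|\mathcal J_xP_w\|\le\xi_t\|P_w\|$, so step 4 records a polynomial. By the claim, it is within $\xi_0/3$ of $\pm P_w/\|P_w\|$. After merging, some output $Q$ is within $2\xi_0$ of $\pm P_w/\|P_w\|$.

Choose the sign of $Q$ accordingly and put $\Delta=Q-P_w/\|P_w\|$. If $Q(X)$ and $P_w(X)$ differ in sign, then either $|P_w(X)|\le\sqrt{\xi_0}\,\|P_w\|$ or $|\Delta(X)|>\sqrt{\xi_0}$. By Lemma 6(b) and Markov's inequality, this has probability $\lesssim\sqrt{\xi_0}$, hence at most $\varepsilon$. This proves (i).

If every wall is visible, the claim applies to every recorded polynomial. The normalized polynomials of distinct walls are $\gtrsim1$ apart up to sign, as one sees by composing with $\Phi$. So merging keeps exactly one polynomial per wall, which proves (ii).

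All matrices have size $\lesssim1$, the grid has $\lesssim1/\theta$ points, and $1/\theta\le(\Lambda/\varepsilon)^{C(t,m,r)}$. This gives the stated complexity. ∎

### A.5 Proof of Corollary 4: Naming the Concepts

**Point (i).** Each binary concept has one wall, so Theorem 3 with error $\varepsilon/k$ gives the first statement. Every concept vector has positive probability, so $\beta(\sigma(G))=\beta(G)$ almost surely if and only if $\beta\circ\sigma=\beta$.

For such a $\sigma$, apply the corresponding signed permutation to $Z$ and absorb its inverse into $\Phi$. The new process satisfies **A1**–**A3** with the same $\beta$, and has the same law of $(X,Y)$. Its concept vector is $\sigma(G)$.

**Point (ii).** Run Theorem 3 with error $\min\{\varepsilon,1/(100N)\}/(km^2)$. If it succeeds, then with probability at least $0.99$ all recovered signs are correct on all annotated examples, up to one global sign per wall.

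For each concept $i$ and each ordered pair $a\ne b$, select a signed output that is positive on the examples with $G_i=a$ and negative on those with $G_i=b$. The one representing $z_{i,a}-z_{i,b}$ qualifies. Any other candidate $z_{j,c}-z_{j,e}$ is refuted by some joint ordering of the scores of concepts $i$ and $j$:

- If $(j,c)\ne(i,a)$, put $a$ first in block $i$ and $c$ last in block $j$.
- Otherwise $e\ne b$, and we put $b$ first and $e$ last in block $i$.

So some wrong candidate survives with probability at most $(km^2)^2e^{-\pi_0N}\le0.01$.

Let $\widehat G_i$ be the value that wins all its comparisons, or an arbitrary value if there is none. A union bound over the walls gives error at most $\varepsilon$. ∎

### A.6 Proof of Proposition 5: Lower Bounds

**Point (i).** Let $G_i=\mathbb 1\{X_{\sigma(i)}>0\}$ for a uniformly random permutation $\sigma$ of $\{1,\dots,k\}$, and let $Y=\sum_iG_i/k$. Every wall has influence $1/(k\sqrt{2\pi})$.

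The labeled data are independent of $\sigma$, and $N$ annotations take at most $2^{kN}$ values. The concept vectors of two different permutations disagree with probability at least $1/2$, so an extractor is correct for at most one permutation. The success probability is therefore at most $2^{kN}/k!$. Since $k!\ge(k/e)^k$, probability $1/2$ requires $N\ge\log_2k-3$.

**Point (ii).** For an $r\times d$ matrix $W$ with orthonormal rows $w_i$, let $Y=f_W(X)=\prod_i\operatorname{sign}(w_i\cdot X)$. The product of the other $r-1$ scores shows that each wall is $(r,(2/\pi)^{r/2})$-visible.

By concentration on the sphere, there are $T=2^{\Omega(\sqrt d)}$ such matrices with $\|WW'^{\top}\|_{\rm op}\le d^{-1/4}$ for all distinct pairs. Each $f_W$ has no Hermite component of degree below $r$. Hence $|\mathbb Ef_Wf_{W'}|\le\nu$, where $\nu=d^{-r/4}$.

Write a query as $\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_1|\le1$, and answer it by $\mathbb E\varphi_0$. Suppose that this answer is off by more than $\sqrt{2\nu}$ for $j$ of the matrices. With suitable signs, Cauchy–Schwarz gives
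$$j\sqrt{2\nu}\le\Big\|\sum\pm f_W\Big\|_{L^2}\le\sqrt{j+j^2\nu},$$
so $j\le1/\nu$.

Fix the randomness of an algorithm that makes at most $\nu T/4$ queries. These answers are then valid for at least three quarters of the matrices, and the algorithm returns the same list for all of them. Rows of different matrices are nearly orthogonal, so that list is correct for at most one. The average success probability is at most $1/4+1/T<1/2$. ∎
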